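\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[headings]{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title[Sparse gains and sparse losses]{Sparse Gains and Sparse Losses Have Different Minimax Regrets: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{regret minimization; expert advice; sparsity; potential function}

\begin{document}

\begin{abstract}
Kwon and Perchet proved that, when at most $s$ out of $d$ decisions have a nonzero outcome at each of $T$ stages, the minimax regret is of order $\sqrt{T\log s}$ for gains and $\sqrt{Ts\log(d)/d}$ for losses. We give a short and self-contained proof of this theorem, with constants at least as good. The upper bound for gains follows from a scalar inequality that is checked at three points, and needs neither mirror descent nor the strong convexity of $\ell^p$ norms. Both lower bounds follow from one application of the central limit theorem, with no Gaussian comparison and no truncation. For losses, the proof also identifies the exact asymptotic constant, which is $\sqrt2$. Finally, the same inequalities handle an unknown sparsity level without restarts.
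\end{abstract}

\maketitle

\section{Introduction}

In non-stochastic regret minimization \cite{CL06}, a decision maker repeatedly selects one of $d$ decisions, and tries to do nearly as well over $T$ stages as the best fixed decision. For outcomes in $[0,1]$, the optimal regret is of order $\sqrt{T\log d}$ \cite{LW94,CFHHSW97}, and it does not matter whether the outcomes are gains or losses. Kwon and Perchet \cite{KP16} discovered that it does matter once each outcome vector has at most $s$ nonzero coordinates. The optimal rate is then $\sqrt{T\log s}$ for gains, but $\sqrt{Ts\log(d)/d}$ for losses.

Their proof has four separate parts. The upper bound for gains combines the regret bound of Online Mirror Descent with the strong convexity of squared $\ell^p$ norms, and then optimizes over $p$. The lower bound for gains is imported from \cite{CFHHSW97}, and the upper bound for losses is deduced from the small-loss bound of the Exponential Weight Algorithm \cite{LW94,FS97}. The lower bound for losses is the longest part. It passes to a Gaussian limit by means of a truncation lemma, and then removes the correlations by Slepian's lemma.

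Some of these parts have been revisited. The later bounds of order $\sqrt{T\log s}$ that we know of \cite{BGS17,JRPR25} cover more general problems, and also rest on mirror descent with regularizers built from $\ell^p$ norms. Gerchinovitz, M\'enard and Stoltz \cite{GMS20} gave another proof of the lower bound for losses, using $d$ perturbed distributions, estimates of Kullback--Leibler divergences and a version of Fano's inequality. Their bound is non-asymptotic, but its constant is smaller than that of \cite{KP16}. An information-theoretic argument for $s=1$ also appears in \cite[Appendix~E.3]{Sak26}.

The proof below uses no result from online learning, convex duality or information theory. Beyond calculus, it needs only the central limit theorem and Fatou's lemma.

\subsection{Summary of Results}

Let $v_T^{g,s,d}$ and $v_T^{\ell,s,d}$ be the minimax regrets for $s$-sparse gains and losses. The result to be proved gathers the bounds of Theorems 2.2, 2.3, 3.1 and 3.3 in the arXiv version of \cite{KP16}.

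\begin{theorem}[Kwon and Perchet]\label{thm:main}
For gains,
\[
v_T^{g,s,d}\leq\sqrt{2eT\log s}\quad(s\geq3),\qquad
\liminf_{\substack{s\to\infty\\ d\geq s}}\ \liminf_{T\to\infty}\frac{v_T^{g,s,d}}{\sqrt{T\log s}}\geq\frac{\sqrt2}{2}.
\]
For losses, and for every $s\geq1$,
\[
v_T^{\ell,s,d}\leq\sqrt{\frac{2Ts\log d}{d}}+\log d,\qquad
\liminf_{d\to\infty}\ \liminf_{T\to\infty}\frac{v_T^{\ell,s,d}}{\sqrt{Ts\log(d)/d}}\geq\frac{\sqrt2}{2}.
\]
\end{theorem}

With gains, the regret against at most $s$ decisions can increase at any stage. We choose the weights of a potential-based algorithm so that only increases produce an additive error. This gives the bound $\sqrt{2T\log(4s)}$ in Theorem~\ref{thm:gains-upper}.

With losses, the uniform distribution loses at most $s/d$ per stage. Mixing it with exponential weights gives Theorem~\ref{thm:losses-upper}, in which the term $\log d$ has disappeared. Both algorithms are explicit, and differ from those of \cite{KP16}.

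For the lower bounds, Theorems~\ref{thm:gains-lower} and~\ref{thm:losses-lower}, Nature plays the indicator vector of a random set of fixed size. The centered outcomes then sum to zero. Their maximum is therefore nonnegative, which makes truncation unnecessary. Their Gaussian limit is a vector of independent variables minus its average, which makes Slepian's lemma unnecessary.

These four theorems prove Theorem~\ref{thm:main}, and Figure~\ref{fig:summary} compares the constants. Section~\ref{sec:unknown}, which is not needed for that proof, recovers the guarantees of \cite{KP16} for unknown $s$.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{2}
\begin{tabular}{r|c|c|c|c|}
\cline{2-5}
&\multicolumn{2}{c|}{Gains}&\multicolumn{2}{c|}{Losses}\\
\cline{2-5}
&\cite{KP16}&Here&\cite{KP16}&Here\\
\hline
\multicolumn{1}{|r|}{Upper bound}&$\sqrt{2eT\log s}$&$\sqrt{2T\log(4s)}$&$\sqrt{\frac{2Ts\log d}{d}}+\log d$&$\sqrt{\frac{2Ts\log d}{d}}$\\
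\hline
\multicolumn{1}{|r|}{Lower bound}&$\sqrt{\frac{T\log s}{2}}$&$\sqrt{\frac{T\log s}{2}}$&$\sqrt{\frac{Ts\log d}{2d}}$&$\sqrt{\frac{2Ts\log d}{d}}$\\
\hline
\end{tabular}
\caption{The full-information bounds. The lower bounds are asymptotic.}
\label{fig:summary}
\end{figure}

\subsection{Model and Notation}

Let $d\geq2$ and $1\leq s\leq d$ be integers. We write $[d]=\{1,\dots,d\}$, $\Delta_d$ for the set of probability vectors on $[d]$, $\one=(1,\dots,1)$ and $u_+=\max(u,0)$. At stage $t$, the decision maker picks $x_t\in\Delta_d$ as a function of the past, and then observes an outcome vector in $[0,1]^d$. This vector is written $g_t$ for gains and $\ell_t$ for losses. It is \emph{$s$-sparse} if its number $\|\cdot\|_0$ of nonzero coordinates is at most $s$. The regret is, respectively,
\[
R_T=\max_{i\in[d]}\sum_{t=1}^T\bigl(g_t^{(i)}-\langle g_t,x_t\rangle\bigr)
\qquad\text{and}\qquad
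R_T=\max_{i\in[d]}\sum_{t=1}^T\bigl(\langle \ell_t,x_t\rangle-\ell_t^{(i)}\bigr).
\]
The minimax regret is the infimum over strategies of the supremum of $R_T$ over sequences of $s$-sparse vectors. To bound it from below, it is enough to bound $\E[R_T]$ from below for all strategies against one random sequence.

\section{When the Sparse Outcomes are Gains}

\subsection{A One-Sided Inequality}

Given $\eta>0$, define
\[
a=e^{\eta^2/2},\qquad \phi(u)=\cosh(\eta u_+)-1,\qquad w(u)=a\,\phi(u)-\phi(u-1).
\]
The function $\phi$ is convex, nonnegative and nondecreasing on $\R$, and $a\geq\cosh\eta\geq1$. In particular, $w\geq0$.

\begin{lemma}\label{lem:scalar}
For all $u\in\R$ and $r\in[-1,1]$,
\[
\phi(u+r)\leq a\,\phi(u)+r\,w(u)+2(a-1)\,r_+.
\]
\end{lemma}

\begin{proof}
The left side is convex in $r$, and the right side is affine on $[-1,0]$ and on $[0,1]$. It is therefore enough to check $r=-1,0,1$. At $r=-1$ there is equality, and at $r=0$ the claim is $\phi(u)\leq a\phi(u)$. At $r=1$ it reads
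\[
\cosh\bigl(\eta(u+1)_+\bigr)+\cosh\bigl(\eta(u-1)_+\bigr)\leq2a\cosh(\eta u_+).
\]
Since $(u\pm1)_+\leq|u_+\pm1|$, the left side is at most $\cosh(\eta u_++\eta)+\cosh(\eta u_+-\eta)$, which equals $2\cosh(\eta)\cosh(\eta u_+)$.
\end{proof}

Potentials of the cumulative regrets are classical \cite{HM01,CL03}. Using finite differences as weights, and reducing to $r=\pm1$ by convexity, are ideas from the drifting-games analysis of Luo and Schapire \cite{LS14b}, whose weights are centered differences. What we add is the backward difference $w$, for which the additive error is proportional to $r_+$.

\subsection{Upper Bound on the Regret}

Let $r_t^{(i)}=g_t^{(i)}-\langle g_t,x_t\rangle\in[-1,1]$, and let $u_t^{(i)}=\sum_{k=1}^tr_k^{(i)}$ be the regret against decision $i$, with $u_0^{(i)}=0$. The algorithm plays
\[
x_t^{(i)}\ \text{proportional to}\ w\bigl(u_{t-1}^{(i)}\bigr),
\]
and plays uniformly if all these weights vanish.

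\begin{theorem}\label{thm:gains-upper}
With $\eta=\sqrt{2\log(4s)/T}$, this algorithm guarantees against all $s$-sparse gains
\[
R_T\leq\sqrt{2T\log(4s)}.
\]
For $s\geq3$, the right side is at most $\sqrt{2eT\log s}$.
\end{theorem}

\begin{proof}
The choice of $x_t$ and the sparsity of $g_t$ give, respectively,
\begin{equation}\label{eq:two}
\sum_{i=1}^d r_t^{(i)}w\bigl(u_{t-1}^{(i)}\bigr)=0
\qquad\text{and}\qquad
\sum_{i=1}^d\bigl(r_t^{(i)}\bigr)_+\leq\sum_{i=1}^dg_t^{(i)}\leq s.
\end{equation}
Let $\Phi_t=\sum_i\phi(u_t^{(i)})$, so that $\Phi_0=0$. Summing Lemma~\ref{lem:scalar} over $i$ yields $\Phi_t\leq a\Phi_{t-1}+2(a-1)s$, that is, $\Phi_t+2s\leq a(\Phi_{t-1}+2s)$. Since $R_T$ is one of the $u_T^{(i)}$,
\[
\tfrac12e^{\eta R_T}\leq\phi(R_T)+1\leq\Phi_T+2s\leq2s\,e^{\eta^2T/2}.
\]
Hence $R_T\leq\log(4s)/\eta+\eta T/2=\sqrt{2T\log(4s)}$. Finally, $4s\leq s^e$ for $s\geq3$, because $3^{e-1}>4$.
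\end{proof}

\subsection{Matching Lower Bound}

As in \cite{CFHHSW97,KP16}, we use i.i.d.\ outcome vectors and a Gaussian limit. We rely on two textbook facts \cite[Theorems 29.5 and 25.11]{Bil95}. If $S_T$ is a sum of $T$ i.i.d.\ bounded centered vectors, then $S_T/\sqrt T$ converges in distribution to the centered Gaussian vector with the covariance matrix of one summand, which may be singular. If nonnegative variables $Y_T$ converge in distribution to $Y$, then $\liminf_T\E[Y_T]\geq\E[Y]$ (Fatou's lemma).

Let $Z=(Z^{(1)},\dots,Z^{(n)})$ have independent standard Gaussian coordinates, and put $M=\max_iZ^{(i)}$ and $\kappa_n=\E[M]$. It is classical that
\begin{equation}\label{eq:kappa}
\liminf_{n\to\infty}\frac{\kappa_n}{\sqrt{2\log n}}\geq1.
\end{equation}
Indeed, let $0<c<1$ and $\theta=\sqrt{2c\log n}$. Then $\mathbb P[Z^{(1)}>\theta]\geq e^{-(\theta+1)^2/2}/\sqrt{2\pi}=n^{-c+o(1)}$, so that $\mathbb P[M>\theta]\to1$, while $\kappa_n\geq\theta\,\mathbb P[M>\theta]-\E|Z^{(1)}|$.

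The next lemma serves for both gains and losses.

\begin{lemma}\label{lem:subsets}
Let $1\leq k<n$. Let $\omega_1,\omega_2,\dots$ be the indicator vectors of independent uniform $k$-element subsets of $[n]$, and let $S_T=\sum_{t=1}^T(\omega_t-\frac kn\one)$. For either choice of sign,
\[
\liminf_{T\to\infty}\frac1{\sqrt T}\,\E\Bigl[\max_{i\in[n]}\bigl(\pm S_T^{(i)}\bigr)\Bigr]\geq\sigma\kappa_n,
\qquad\text{where}\quad\sigma=\sqrt{\frac{k(n-k)}{n(n-1)}}.
\]
\end{lemma}

\begin{proof}
If $n$ exchangeable variables of variance $V$ sum to zero, then any two of them have covariance $-V/(n-1)$. This applies to the coordinates of $\pm(\omega_1-\frac kn\one)$, and to those of $\sigma(Z-\bar Z\one)$, where $\bar Z=\frac1n\sum_iZ^{(i)}$. The variances are $\frac kn(1-\frac kn)$ and $\sigma^2(1-\frac1n)$, which are equal. The two vectors thus have the same covariance matrix, and $\pm S_T/\sqrt T$ converges in distribution to $\sigma(Z-\bar Z\one)$.

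The maximum is a continuous function, and it is nonnegative on vectors whose coordinates sum to zero. By Fatou's lemma, the lower limit is at least $\sigma\,\E[M-\bar Z]=\sigma\kappa_n$.
\end{proof}

\begin{theorem}\label{thm:gains-lower}
For $2\leq s\leq d$,
\[
\liminf_{T\to\infty}\frac{v_T^{g,s,d}}{\sqrt T}\geq\frac{\kappa_s}{2}.
\]
\end{theorem}

\begin{proof}
Take $n=s$ and $k=\lfloor s/2\rfloor$ in Lemma~\ref{lem:subsets}. Then $k(s-k)\geq(s^2-1)/4$, so $\sigma\geq1/2$. Let $g_t$ be $\omega_t$ followed by $d-s$ zeros. Since $g_t$ is independent of $x_t$, every strategy has $\E\langle g_t,x_t\rangle\leq k/s$. Therefore $\E[R_T]\geq\E[\max_{i\in[s]}S_T^{(i)}]$, and the lemma applies.
\end{proof}

By \eqref{eq:kappa}, this completes the proof of Theorem~\ref{thm:main} for gains.

\section{When the Sparse Outcomes are Losses}

\subsection{Upper Bound on the Regret}

Let $L_t=\ell_1+\dots+\ell_t$, with $L_0=0$. Given $\eta>0$, put $\alpha=(1-e^{-\eta})/\eta$, and note that $0<\alpha<1$ and $1-\alpha\leq\eta/2$. The algorithm plays
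\begin{equation}\label{eq:mix}
x_t=\alpha\,p_t+(1-\alpha)\frac{\one}{d},
\qquad\text{where}\quad
p_t^{(i)}=\frac{\exp(-\eta L_{t-1}^{(i)})}{\sum_{j=1}^d\exp(-\eta L_{t-1}^{(j)})}.
\end{equation}
The analysis of $p_t$ is the usual one \cite{LW94,FS97}. It produces the factor $\alpha$, which the mixture is designed to absorb.

\begin{theorem}\label{thm:losses-upper}
With $\eta=\sqrt{2d\log(d)/(sT)}$, this algorithm guarantees against all $s$-sparse losses
\[
R_T\leq\sqrt{\frac{2Ts\log d}{d}}.
\]
\end{theorem}

\begin{proof}
Let $F_t(\eta)=-\frac1\eta\log\bigl(\frac1d\sum_i\exp(-\eta L_t^{(i)})\bigr)$. By convexity, $e^{-\eta z}\leq1-\eta\alpha z$ for $z\in[0,1]$. Hence
\[
F_t(\eta)-F_{t-1}(\eta)=-\frac1\eta\log\sum_{i=1}^dp_t^{(i)}e^{-\eta\ell_t^{(i)}}
\geq-\frac1\eta\log\bigl(1-\eta\alpha\langle\ell_t,p_t\rangle\bigr)\geq\alpha\langle\ell_t,p_t\rangle.
\]
Adding the loss of the uniform part of $x_t$ gives
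\begin{equation}\label{eq:step}
\langle\ell_t,x_t\rangle\leq F_t(\eta)-F_{t-1}(\eta)+\frac{\eta\|\ell_t\|_0}{2d}.
\end{equation}
Now sum over $t$. Since $F_0(\eta)=0$ and $F_T(\eta)\leq\min_iL_T^{(i)}+\log(d)/\eta$, we get $R_T\leq\log(d)/\eta+\eta sT/(2d)$, which is the stated bound.
\end{proof}

\subsection{Matching Lower Bound}

\begin{theorem}\label{thm:losses-lower}
For $1\leq s<d$,
\[
\liminf_{T\to\infty}\frac{v_T^{\ell,s,d}}{\sqrt T}\geq\kappa_d\sqrt{\frac{s(d-s)}{d(d-1)}}.
\]
Consequently, for every $s\geq1$,
\[
\lim_{d\to\infty}\ \liminf_{T\to\infty}\frac{v_T^{\ell,s,d}}{\sqrt{Ts\log(d)/d}}=\sqrt2.
\]
\end{theorem}

\begin{proof}
Take $n=d$ and $k=s$ in Lemma~\ref{lem:subsets}, and let $\ell_t=\omega_t$. Every strategy has $\E\langle\ell_t,x_t\rangle=s/d$. Therefore $\E[R_T]=\E[\max_i(-S_T^{(i)})]$, and the lemma gives the first claim. The second follows from the first, \eqref{eq:kappa} and Theorem~\ref{thm:losses-upper}.
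\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

The random subsets are those of \cite{KP16}, where each selected coordinate is also multiplied by a fair coin. Dropping the coins is what makes the sum of the coordinates constant. For $s=1$, Nature then plays uniform random basis vectors, and $Z-\bar Z\one$ is, up to scaling, the familiar limit of a centered multinomial vector. This adversary was studied by Abernethy, Warmuth and Yellin \cite{AWY08} and by Luo and Schapire \cite{LS14a}. The latter showed that it is optimal when losses are restricted to basis vectors, and bounded the value of that game by $\sqrt{2T(d-1)\log d}/d$.

\section{When the Sparsity Level is Not Given}\label{sec:unknown}

Let $s^*\geq1$ bound the number of nonzero coordinates of the first $T$ outcome vectors. The algorithms of this section do not know $s^*$. Their guarantees imply those of \cite[Theorems 4.1 and 4.2]{KP16}, which were obtained with restarts and have leading terms $4\sqrt{Ts^*\log(d)/d}$ and, for $s^*\geq2$, $7\sqrt{T\log s^*}$.

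\subsection{For Losses}

We use the standard device of a decreasing parameter \cite{ACG02,REGK14}. Let $s_0=1$ and $s_t=\max(s_{t-1},\|\ell_t\|_0)$. At stage $t$, play \eqref{eq:mix} with parameter $\eta_t=\sqrt{2d\log(d)/(s_{t-1}T)}$.

\begin{theorem}
This algorithm guarantees
\[
R_T\leq\sqrt{\frac{2Ts^*\log d}{d}}+s^*\sqrt{\frac{\log d}{2dT}}.
\]
\end{theorem}

\begin{proof}
The number $e^{-F_t(\eta)}$ is the power mean of order $\eta$ of the numbers $\exp(-L_t^{(i)})$, so $F_t$ is nonincreasing in $\eta$. In particular, $F_t(\eta_t)\leq F_t(\eta_{t+1})$. Summing \eqref{eq:step} with $\eta=\eta_t$ therefore gives
\[
R_T\leq\frac{\log d}{\eta_T}+\sum_{t=1}^T\frac{\eta_ts_t}{2d}
\leq\frac{\log d}{\eta_T}+\sum_{t=1}^T\frac{\eta_ts_{t-1}}{2d}+\frac{\eta_1}{2d}\sum_{t=1}^T(s_t-s_{t-1}).
\]
Each of the first two terms is at most $\sqrt{Ts^*\log(d)/(2d)}$, and the third is at most $\eta_1s^*/(2d)$.
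\end{proof}

\subsection{For Gains}

Here we integrate over the parameter, as in \cite{CV10,KE15}. Write $\phi_\eta$ and $w_\eta$ for $\phi$ and $w$, and define
\[
H_t(u)=\int_0^\infty e^{-t\eta^2/2}\phi_\eta(u)\frac{\mathrm d\eta}{\eta^2},
\qquad
W_t(u)=\int_0^\infty e^{-t\eta^2/2}w_\eta(u)\frac{\mathrm d\eta}{\eta^2}.
\]
For $t\geq1$, the function $H_t$ is finite, because $\phi_\eta(u)=O(\eta^2)$ as $\eta\to0$, and we have $0\leq W_t\leq H_{t-1}$. Of $W_1$ and $H_0$, only the values $W_1(0)=H_0(0)=0$ are needed. For $u\geq0$, up to a constant factor and an additive multiple of $\sqrt t$, the function $H_t$ is the potential used in \cite{HLPR20,PLH22}.

The algorithm plays $x_t^{(i)}$ proportional to $W_t(u_{t-1}^{(i)})$, and plays uniformly if all these weights vanish. It does not need to know $T$ either.

\begin{theorem}
This algorithm guarantees, for every $T\geq1$,
\[
R_T\leq\sqrt{2T\log s^*}+2\sqrt T.
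\]
For $s^*\geq2$, the right side is at most $4\sqrt{T\log s^*}$.
\end{theorem}

\begin{proof}
Integration by parts gives $\int_0^\infty(1-e^{-t\eta^2/2})\eta^{-2}\,\mathrm d\eta=\sqrt{\pi t/2}$. Multiplying Lemma~\ref{lem:scalar} by $e^{-t\eta^2/2}\eta^{-2}$ and integrating, we thus obtain
\[
H_t(u+r)\leq H_{t-1}(u)+r\,W_t(u)+\sqrt{2\pi}\bigl(\sqrt t-\sqrt{t-1}\bigr)r_+.
\]
The relations \eqref{eq:two} hold with $W_t$ and $s^*$ in place of $w$ and $s$. Summing over $i$ and $t$ gives $H_T(R_T)\leq s^*\sqrt{2\pi T}$.

On $[0,\infty)$, we have $H_T(0)=H_T'(0)=0$, and
\[
H_T''(u)=\int_0^\infty e^{-T\eta^2/2}\cosh(\eta u)\,\mathrm d\eta=\sqrt{\frac{\pi}{2T}}\,e^{u^2/(2T)}
\]
is positive and increasing. If $R_T\leq2\sqrt T$, there is nothing to prove. Otherwise, write $R_T=(y+2)\sqrt T$ with $y>0$. By Taylor's formula,
\[
H_T(R_T)\geq\int_{y\sqrt T}^{R_T}(R_T-u)H_T''(u)\,\mathrm du\geq2T\,H_T''\bigl(y\sqrt T\bigr)=\sqrt{2\pi T}\,e^{y^2/2}.
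\]
Hence $y\leq\sqrt{2\log s^*}$. The last claim holds because $\sqrt2+2/\sqrt{\log2}<4$.
\end{proof}

\subsection{Discussion}

The proofs of our upper bounds need only that each outcome vector in $[0,1]^d$ has coordinate sum at most $s$; the same relaxation is noted in \cite{JRPR25}. They do use nonnegativity, whereas the mirror descent argument also applies to signed outcomes. That argument also gives better constants for gains when $s\leq2$, a case outside the upper bound of Theorem~\ref{thm:main}. Our lower bounds are asymptotic in $T$, like those of Theorem~\ref{thm:main}, and we refer to \cite{GMS20} for finite horizons. The bandit bounds of \cite{KP16} are separate results, which we have not addressed.

\end{document}
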